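# Nonlinear observers can amplify false data injection in distributed resource allocation: an exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Nan and Gao protect a distributed resource allocation algorithm against false data injection (FDI) with local extended state observers (ESOs), which may be linear or nonlinear. We ask whether this choice matters in a large network. We use their observer model, with scalar decisions, smooth strongly convex costs, bounded agent nonlinearities, unweighted graphs of bounded degree, and identical stable, locally Lipschitz observers started at rest. Each observer has a threshold $\theta$. For every graph and every attack amplitude $D$, we determine the worst-case root-mean-square allocation error up to additive and multiplicative constants independent of the graph. On a line of $N$ agents it is bounded if $4D\le\theta$ and has order $N^2$ if $4D>\theta$. The unprotected algorithm and linear observers have $\theta=\infty$. We compute $\theta$ for a class of ESOs that includes Han's fal observer, and it is infinite exactly when the two correction functions are proportional. Under a suitable bounded attack, every other ESO in the class is therefore worse than no defence on long lines. A change in the compensation removes the effect. For Lipschitz attacks and agent nonlinearities, it gives an error $O(w^{-2})$ at large bandwidth $w$, uniformly over these graphs.

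## I. Introduction

Distributed resource allocation underlies economic dispatch and other tasks in which many agents share a fixed supply. A standard method is the continuous-time algorithm of Yi, Hong and Liu [2], in which agents agree on a price by proportional-integral consensus. Resilient allocation methods have been developed for corrupted messages [3] and for disturbed states [4].

Cai, Nan and Gao [1] study the algorithm of [2] under bounded FDI attacks. Each agent estimates the injected terms with an ESO and subtracts the estimate. On a fixed graph, they give an error bound $O(1/w)$ for both linear and nonlinear ESOs of bandwidth $w$, and they favour the nonlinear one for its smaller overshoot. Nonlinear ESOs originate with Han [5], and their convergence for a single plant is analyzed in [6], [7]. Saturation is another common remedy for observer peaking [8].

Dependence on network size has been studied separately. The $\mathcal H_2$ performance of linear-quadratic allocation dynamics is computed in [9]. Consensus networks can lose coherence [10] or stability [11] as they grow, and [12], [13] give sufficient conditions for disturbance bounds independent of size. To our knowledge, it has not been asked which local observers preserve such a bound.

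The question matters because the sensor attacks of [1] enter through the graph Laplacian, so their effects sum to zero over the agents. Identical linear observers preserve this cancellation. A nonlinear observer can turn it into a net offset, which the integral action of the algorithm then amplifies. Under the assumptions of Section II, the contributions are as follows.

1) For a general stable observer, we determine the worst-case error on every graph of bounded degree, up to constants (Theorem 1). We also find the exact attack amplitudes beyond which the internal states can diverge and supply can persistently miss demand (Theorem 2).

2) We compute the threshold for ESOs whose correction functions satisfy Assumption 4 (Theorem 3). For the fal observer it has a closed form.

3) We modify the compensation so that each of these ESOs has an infinite threshold (Theorem 4). For Lipschitz attacks and agent nonlinearities, the root-mean-square error is $O(w^{-2})$ with a graph-independent constant. Unlike [1], we assume no bound on the time derivative of the nonlinearity along solutions.

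Section II formulates the problem. Section III treats general observers, and Section IV treats ESOs and the modified algorithm. Section V gives an example, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|p\|_\infty$ is the essential supremum of a scalar signal. $1_S$ is the indicator vector of a set $S$, $\mathbf 1$ is the all-ones vector, and $\Pi=I-\mathbf 1\mathbf 1^T/N$. $L^+$ is the pseudoinverse of $L$. For a signal $v$ in $\mathbb R^N$,
$$\|v\|_{\rm rms}=\limsup_{T\to\infty}\Big(\frac1{NT}\int_0^T\|v(t)\|^2dt\Big)^{1/2}.$$

## II. Problem Formulation

### A. Resource Allocation Problem and Agent Dynamics

The agents in $\mathcal I=\{1,\dots,N\}$, $N\ge3$, minimize $\sum_if_i(x_i)$ subject to $\sum_ix_i=\sum_id_i$, where $x_i\in\mathbb R$. Agent $i$ obeys $\dot x_i=g_i(x_i)+u_i$, with $g_i$ unknown. Write $X=\mathrm{col}(x_i)$, $d=\mathrm{col}(d_i)$, $F(X)=\mathrm{col}(f_i'(x_i))$ and $g(X)=\mathrm{col}(g_i(x_i))$.

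**Assumption 1.** Each $f_i$ is $m$-strongly convex with an $l$-Lipschitz derivative. Each $g_i$ is locally Lipschitz, and $|g_i|\le\bar g$. The graph $\mathcal G$ is undirected and connected, has unit weights, and has degrees $\nu_i\le\Delta$.

Let $L$ be the Laplacian, $\rho_2$ its smallest positive eigenvalue, and $\nu_{\max}$ the largest degree. For the optimal allocation $X^*$ there are $\Lambda^*\in\mathbb R\mathbf 1$ and $Z^*$ with $F(X^*)=-\Lambda^*$ and $LZ^*=X^*-d$.

### B. Attack Model

The attacker adds $u^a$ to the control inputs, $\lambda^a$ to the transmitted prices, and $z^a$ to the transmitted auxiliary states.

**Assumption 2.** The signals $u_i^a,\lambda_i^a,z_i^a$ are measurable and bounded in absolute value by $D>0$.

As in [1], the unknown terms in the three channels of the algorithm are
$$\kappa_1=u^a+g(X),\qquad \kappa_2=-L(\lambda^a+z^a),\qquad \kappa_3=L\lambda^a. \tag{1}$$

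### C. Distributed Resource Allocation Algorithm with Observers

Agent $i$ subtracts a compensation from $\kappa_{ik}$, leaving a residual $r_{ik}$. The closed loop is
$$\begin{aligned}\dot X&=-F(X)-\Lambda+r_1,\\ \dot\Lambda&=-L\Lambda-LZ+X-d+r_2,\\ \dot Z&=L\Lambda+r_3.\end{aligned}\tag{2}$$

Each scalar equation in (2) has the form $\dot\gamma=u_o+\kappa$, where $u_o$ is the nominal right-hand side minus the compensation. Following [1], the observer knows $\gamma$ and $u_o$. The ESO is
$$\dot{\hat\gamma}=u_o+\hat\kappa+wh_1(e),\qquad \dot{\hat\kappa}=w^2h_2(e),\qquad e=\gamma-\hat\gamma,$$
and the compensation is $\hat\kappa$. Hence
$$\dot e=\kappa-\hat\kappa-wh_1(e),\qquad \dot{\hat\kappa}=w^2h_2(e),\qquad r=\kappa-\hat\kappa. \tag{3}$$

More generally, we let every residual be generated by a copy of one finite-dimensional system
$$\dot\xi=\Phi(\xi,\kappa),\qquad r=H(\xi,\kappa),\qquad \xi(0)=0, \tag{4}$$
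and we write $r=R[\kappa]$. The unprotected algorithm is the case $H=\kappa$.

**Assumption 3.** $\Phi$ and $H$ are locally Lipschitz, vanish at $(0,0)$, and are $C^1$ near that point. The matrix $A=\Phi_\xi(0,0)$ is Hurwitz, and the origin of $\dot\xi=\Phi(\xi,0)$ is globally asymptotically stable. For each $a$, all solutions of (4) with $\|\kappa\|_\infty\le a$ stay in one bounded set.

Let $c=H_\kappa-H_\xi A^{-1}\Phi_\kappa$, evaluated at $(0,0)$, be the static gain of the linearization. A *pulse* is a bounded measurable input with bounded support. Define
$$Q(p)=\int_0^\infty\big(R[p]-cp\big)\,dt,\qquad \theta=\inf\{\|p\|_\infty:\ p\text{ a pulse},\ Q(p)\ne0\}, \tag{5}$$
with $\inf\emptyset=\infty$. We call $\theta$ the *threshold* of the observer. The unprotected algorithm and all stable linear observers have $Q\equiv0$, so $\theta=\infty$.

Fix any initial state of (2). The worst-case error is
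$$E(\mathcal G,D)=\sup\|X-X^*\|_{\rm rms},$$
where the supremum is over the attacks in Assumption 2. Unless stated otherwise, $C$ denotes a constant that depends only on $m,l,\bar g,\Delta,D$ and the observer.

**Remark 1.** The signal $u_o$ contains uncorrupted values from neighbours. This feature of the model in [1] favours the defender. Our upper bounds for ESOs rely on it, and our lower bounds hold in spite of it.

## III. Robustness of the Algorithm with General Observers

### A. Gain of the Network

Put $\tilde X=X-X^*$, $\tilde\Lambda=\Lambda-\Lambda^*$, $\tilde Z=\Pi(Z-Z^*)$ and $\phi(\tilde X)=F(X)-F(X^*)$. Then
$$\begin{aligned}\dot{\tilde X}&=-\phi(\tilde X)-\tilde\Lambda+r_1,\\ \dot{\tilde\Lambda}&=-L\tilde\Lambda-L\tilde Z+\tilde X+r_2,\\ \dot{\tilde Z}&=L\tilde\Lambda+\Pi r_3.\end{aligned}\tag{6}$$
The next lemma combines the usual passivity argument for primal-dual dynamics [14] with a frequency estimate that is uniform in $L$.

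**Lemma 1.** Suppose that Assumption 1 holds and $r_1,r_2,r_3$ are bounded. Then $\tilde X,\tilde\Lambda,\tilde Z$ are bounded. Suppose also that
$$r_1=b_1+\dot\psi_1,\qquad r_2=b_2+\dot\psi_2,\qquad \Pi r_3=Lb_3+\Pi\dot\psi_3,$$
where $b_k,\psi_k$ are bounded, $\psi_k$ is Lipschitz, and $\psi_k(0)=0$. Then
$$\|\tilde X\|_{\rm rms}\le4\Big(1+\frac{l+1}m\Big)\sum_{k=1}^3\big(\|b_k\|_{\rm rms}+\|\psi_k\|_{\rm rms}\big). \tag{7}$$

*Proof:* Call (6), with $\phi$ replaced by the identity, the reference system. Let $(X^0,\Lambda^0,Z^0)$ be its response from zero to the same signals $r_k$. Decompose it in an orthonormal eigenbasis of $L$. For an eigenvalue $\rho$, set
$$\chi_0=s^2+\rho s+\rho^2,\qquad \chi=(s+1)\chi_0+s.$$
The Laplace transforms satisfy
$$\chi X^0=\chi_0r_1-sr_2+\rho r_3,\qquad \chi\Lambda^0=sr_1+(s+1)(sr_2-\rho r_3). \tag{8}$$
For $\rho>0$, the characteristic polynomial is
$$\chi=s^3+(1+\rho)s^2+(1+\rho+\rho^2)s+\rho^2,$$
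which is Hurwitz by Routh's test. For $\rho=0$ there is no $Z$ component, a factor $s$ cancels, and $s^2+s+1$ remains. The reference system is therefore exponentially stable.

Let $s=\mathrm i\omega\ne0$. Then
$$|\chi_0|^2=\rho^4-\rho^2\omega^2+\omega^4\ge\tfrac14(\rho^2+\omega^2)^2.$$
Moreover $\operatorname{Re}(s/\chi_0)\ge0$ and $|s/\chi_0|\le2/|\omega|$. Thus $\chi/\chi_0=s+1+s/\chi_0$ has modulus at least $1$ and at least $|\omega|-2/|\omega|$. This gives
$$|\chi|\ge\max\{1,|\omega|/2\}\,|\chi_0|. \tag{9}$$
Up to sign, the transfer functions from $b_1,\psi_1,b_2,\psi_2,b_3,\psi_3$ to $X^0$ are
$$\frac{\chi_0}\chi,\quad \frac{s\chi_0}\chi,\quad \frac s\chi=1-\frac{(s+1)\chi_0}\chi,\quad \frac{s^2}\chi,\quad \frac{\rho^2}\chi,\quad \frac{\rho s}\chi .$$
Their moduli are at most $1,2,4,2,2,1$. By Parseval's identity and causality, $\|X^0\|_{\rm rms}$ is at most four times the sum in (7).

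Let $V$ be half the squared distance between the solutions of (6) and of the reference system, and let $Y=\tilde X-X^0$. The inputs and the skew-symmetric terms cancel, so
$$\begin{aligned}\dot V&\le-Y^T\big(\phi(\tilde X)-X^0\big)\\&\le-m\|Y\|^2+(l+1)\|Y\|\|X^0\|\\&\le-\frac m2\|Y\|^2+\frac{(l+1)^2}{2m}\|X^0\|^2.\end{aligned}$$
Integration gives $\|Y\|_{\rm rms}\le\frac{l+1}m\|X^0\|_{\rm rms}$, which proves (7).

For boundedness, note that $\Theta=(\tilde X,\tilde\Lambda,\tilde Z)$ solves the reference system with $r_1$ replaced by $r_1+\tilde X-\phi(\tilde X)$. Hence some positive definite quadratic form $W$ satisfies
$$\dot W\le-\|\Theta\|^2+K\|\tilde X\|^2+K\|r\|^2,$$
where $r=(r_1,r_2,r_3)$ and $K$ may depend on the graph. Also $\frac d{dt}\frac12\|\Theta\|^2\le-m\|\tilde X\|^2+\|\Theta\|\|r\|$. So $W+\frac K{2m}\|\Theta\|^2$ decreases whenever $\|\Theta\|$ is large. ∎

### B. The Observer Below and Above Its Threshold

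Below the threshold, the residual differs from $c\kappa$ by the derivative of a bounded signal. The argument is an elementary input-output analogue of Livšic's criterion for coboundaries [15].

**Lemma 2.** Suppose that Assumption 3 holds.

1) $Q$ is well defined. It is $L^1$-continuous on pulses with a common bound and a common bounded support. For each pulse $p$, $Q(\epsilon p)=o(\epsilon)$ as $\epsilon\to0$.

2) If $\|\kappa\|_\infty\le a\le\theta$ with $a<\infty$, then $R[\kappa]=c\kappa+\dot\psi$, where $\psi(0)=0$ and $|\psi|$ is bounded in terms of $a$ and the observer.

*Proof:* Unforced solutions starting in a compact set decay exponentially, uniformly over that set. Therefore
$$\Psi(\xi_0)=\int_0^\infty H(\xi(t),0)\,dt,$$
taken along the unforced solution from $\xi_0$, is continuous, and $\Psi(0)=0$. For a pulse supported in $[0,T]$,
$$Q(p)=\int_0^T(R[p]-cp)\,dt+\Psi(\xi(T)). \tag{10}$$
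Gronwall's inequality now gives the continuity of $Q$.

For the input $\epsilon p$ with $\epsilon$ small, Gronwall's inequality on $[0,T]$ and local exponential stability afterwards give $\|\xi(t)\|\le K|\epsilon|e^{-\mu t}$ for some $K,\mu>0$. Linearizing and integrating over $[0,\infty)$,
$$0=\int\dot\xi=A\int\xi+\epsilon\Phi_\kappa\int p+o(\epsilon),$$
$$\int R[\epsilon p]=H_\xi\int\xi+\epsilon H_\kappa\int p+o(\epsilon).$$
Eliminating $\int\xi$ proves 1).

By continuity, $Q$ vanishes on all pulses of amplitude at most $\theta$. Apply (10) to the truncation of $\kappa$ at time $T$. This gives $\int_0^T(R[\kappa]-c\kappa)\,dt=-\Psi(\xi(T))$, which is bounded by Assumption 3. ∎

Above the threshold, inputs that sum to zero over an agent and its $\nu$ neighbours can leave a net offset.

**Lemma 3.** Suppose that Assumption 3 holds. Let $a>\theta$, and let $\nu\ge2$ be an integer. There are a smooth periodic signal $P$ with $|P|\le a$ and a number $\beta>0$ such that $\sigma=R[P]+\nu R[-P/\nu]$ satisfies
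$$\liminf_{T\to\infty}\Big|\frac1T\int_0^T\sigma\,dt\Big|\ge\beta. \tag{11}$$

*Proof:* Choose a pulse $p$ with $\|p\|_\infty<a$ and $Q(p)\neq0$. By continuity we may take it smooth, with compact support in some interval $(0,T_0)$. Put $p_j=(-1/\nu)^jp$.

If $Q(p_j)+\nu Q(p_{j+1})=0$ for all $j\ge0$, then $Q(p)=(-\nu)^jQ(p_j)\to0$ by Lemma 2, a contradiction. So some $q=p_j$ satisfies
$$b:=Q(q)+\nu Q(-q/\nu)=\int_0^\infty\big(R[q]+\nu R[-q/\nu]\big)\,dt\ne0 .$$

Drive two copies of (4) by $q$ and $-q/\nu$, now from initial states $(\xi^+,\xi^-)$, and call their outputs $r^+,r^-$. The quantity
$$\int_0^{T_0}(r^++\nu r^-)\,dt+\Psi(\xi^+(T_0))+\nu\Psi(\xi^-(T_0))$$
is continuous in the initial states near zero, and it equals $b$ at zero. Choose a closed ball about zero on which it is within $|b|/4$ of $b$, and on which $|\Psi(\xi^+)+\nu\Psi(\xi^-)|\le|b|/4$.

The states reached from this ball at time $T_0$ form a compact set. Hence all of them are back in the ball at some common time $T_1>T_0$. Let $P$ be the $T_1$-periodic extension of $q$. By induction, every period starts and ends in the ball. The integral of $\sigma$ over each period is then within $|b|/2$ of $b$. Take $\beta=|b|/(2T_1)$. ∎

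### C. Robustness

By (1), $|\kappa_{i3}|\le2\nu_iD$. The agents whose third observer can be driven above the threshold form the set
$$U=\{i:\ 2\nu_iD>\theta\}.$$
Define
$$G(U)=\frac1{\sqrt N}\max\big\{\|L^+v\|:\ |v_i|\le1\text{ for }i\in U,\ v_i=0\text{ for }i\notin U\big\}.$$

**Theorem 1.** Suppose that Assumptions 1–3 hold. There is a constant $C$, independent of $N$ and of the graph, such that
$$C^{-1}\big(1+G(U)\big)\le1+E(\mathcal G,D)\le C\big(1+G(U)\big). \tag{12}$$
The lower bound needs only smooth periodic attacks on $\lambda$, with derivatives bounded independently of the graph. In particular, on line graphs, as $N\to\infty$,
$$E=O(1)\ \text{ if }4D\le\theta,\qquad E=\Theta(N^2)\ \text{ if }4D>\theta .$$

*Proof:* All observer inputs are bounded by $\max\{D+\bar g,4\Delta D\}$. By Assumption 3, every residual satisfies $|r_{ik}|\le C$.

*Step 1: upper bound.* For $i\notin U$, Lemma 2 gives $r_{i3}=c\kappa_{i3}+\dot\psi_i$ with $|\psi_i|\le C$. For $i\in U$, write $r_{i3}=c\kappa_{i3}+v_i$ with $|v_i|\le C$. Extend $\psi$ and $v$ by zero to all agents. Then
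$$\Pi r_3=L\big(c\lambda^a+L^+v\big)+\Pi\dot\psi,\qquad \|L^+v(t)\|\le C\sqrt N\,G(U).$$
Lemma 1, with $b_1=r_1$ and $b_2=r_2$, gives the upper bound.

*Step 2: choice of targets.* For the lower bound we may assume $G(U)>1$. Let $v$ attain $G(U)$, and let $\ell$ be its restriction to the vertices of degree one. The neighbour of such a vertex has degree at least two, because $N\ge3$. That neighbour lies in $U$ whenever the vertex does. Hence $v'=v-L\ell$ is supported on $U'=\{i\in U:\nu_i\ge2\}$, and
$$|v_i'|\le\Delta+1,\qquad \|L^+v'\|\ge\sqrt N\,(G(U)-1).$$

Colour $U'$ greedily with $\Delta^2+1$ colours, so that vertices of the same colour are at distance at least three. Split each colour class by degree, obtaining at most $M=\Delta(\Delta^2+1)$ classes. On each class, $v'/(\Delta+1)$ is a difference of two convex combinations of indicator vectors. By the triangle inequality, some subset $S$ of one class satisfies
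$$\|L^+1_S\|\ge\frac{\sqrt N\,(G(U)-1)}{2M(\Delta+1)}. \tag{13}$$

*Step 3: the attack.* The vertices of $S$ have a common degree $\nu\ge2$, and $2\nu D>\theta$. Take $P$ from Lemma 3 with $a=2\nu D$, and set
$$u^a=z^a=0,\qquad \lambda^a=\frac{P}{\nu}\Big(1_S-\frac12\mathbf 1\Big). \tag{14}$$
This attack has amplitude at most $D$. The closed neighbourhoods of the vertices of $S$ are disjoint. So $\kappa_3$ equals $P$ on $S$, $-P/\nu$ on their neighbours, and zero elsewhere. The set of neighbours has indicator $\nu1_S-L1_S$, and therefore
$$r_3=\sigma1_S-R[-P/\nu]\,L1_S. \tag{15}$$

Let $\langle\cdot\rangle$ denote the average over $[0,T]$. The state of (6) is bounded, so as $T\to\infty$ its third and first equations give
$$\Pi\langle\tilde\Lambda\rangle=-L^+\langle r_3\rangle+o(1),\qquad \langle\phi(\tilde X)\rangle=-\langle\tilde\Lambda\rangle+\langle r_1\rangle+o(1).$$
Using (15),
$$l\,\big\langle\|\tilde X\|\big\rangle\ge|\langle\sigma\rangle|\,\|L^+1_S\|-C\sqrt N-o(1).$$
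By (11), (13) and the Cauchy–Schwarz inequality,
$$l\,\|\tilde X\|_{\rm rms}\ge\frac{\beta\,(G(U)-1)}{2M(\Delta+1)}-C.$$
The pair $(P,\beta)$ depends on the graph only through $\nu\le\Delta$. This proves the lower bound and the claim about derivatives.

*Step 4: line graphs.* If $4D\le\theta$, then $U$ is empty. Otherwise $U$ contains every interior vertex. The vector $\varphi_i=\cos(\pi(i-\frac12)/N)$ has eigenvalue $\rho_2=4\sin^2(\pi/(2N))$ and squared norm $N/2$. Let $v$ be $\varphi$ with its two end entries set to zero. Then $\varphi^Tv\ge N/2-2$, so
$$\frac{1-4/N}{\sqrt2\,\rho_2}\le G(U)\le\frac1{\rho_2}.$$
Thus $G(U)=\Theta(N^2)$. ∎

**Remark 2.** On every graph $G(U)\le1/\rho_2$, so the error stays bounded on expanders. On a $k$-dimensional torus with equal sides and $4kD>\theta$, a cosine eigenvector gives $E=\Theta(N^{2/k})$. Without observers, $U$ is empty and $E\le C$ on all these graphs.

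Crossing the threshold also has consequences on small networks. Let
$$B(T)=\int_0^T\sum_i\big(x_i(t)-d_i\big)\,dt$$
be the accumulated mismatch between supply and demand.

**Theorem 2.** Suppose that Assumptions 1–3 hold.

1) $Z$ is bounded under every attack if and only if $2\nu_{\max}D\le\theta$.

2) $B$ is bounded under every attack if and only if $4\nu_{\max}D\le\theta$.

When a condition fails, a smooth periodic attack makes $|\mathbf 1^TZ|$, respectively $|B|$, grow linearly in time.

*Proof:* By Lemma 1, $\Lambda$ and $\Pi Z$ are bounded. By (2),
$$\mathbf 1^TZ(T)=\mathbf 1^TZ(0)+\int_0^T\mathbf 1^Tr_3\,dt,$$
$$B(T)=\mathbf 1^T\big(\Lambda(T)-\Lambda(0)\big)-\int_0^T\mathbf 1^Tr_2\,dt.$$
We have $\mathbf 1^T\kappa_2=\mathbf 1^T\kappa_3=0$, $|\kappa_{i3}|\le2\nu_{\max}D$ and $|\kappa_{i2}|\le4\nu_{\max}D$. Lemma 2 then proves sufficiency in both parts.

For necessity, let $S$ consist of one vertex of degree $\nu=\nu_{\max}\ge2$. In 1), use (14). Then $\mathbf 1^Tr_3=\sigma$ by (15). In 2), apply Lemma 3 with $a=4\nu D$, and take
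$$u^a=0,\qquad \lambda^a=z^a=-\frac P{2\nu}\Big(1_S-\frac12\mathbf 1\Big).$$
Then $\kappa_2=(P/\nu)L1_S$, so $\mathbf 1^Tr_2=\sigma$. In both cases (11) gives linear growth. ∎

**Remark 3.** Suppose that $c=0$ and the compensation $\kappa-r$ is bounded by $M_0$. A constant input $a>M_0$ gives $r\ge a-M_0$, so Lemma 2 forces $\theta\le M_0$. Saturating the estimate of a linear ESO therefore makes its threshold finite.

## IV. Resilient Distributed Resource Allocation with Nonlinear ESOs

### A. Threshold of the ESO

**Assumption 4.** Each of $h_1,h_2$ is globally Lipschitz and is $C^1$ except at finitely many nonzero points. Moreover $h_k'(0)>0$, $eh_k(e)>0$ for $e\ne0$, and $|h_k(e)|\to\infty$ as $|e|\to\infty$.

This includes linear functions of positive slope and, for $0<\alpha<1$ and $\delta>0$, Han's function
$$\mathrm{fal}(e,\alpha,\delta)=\begin{cases}\delta^{\alpha-1}e,&|e|\le\delta,\\ |e|^\alpha\operatorname{sign}e,&|e|>\delta.\end{cases}$$
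System (3) is a forced Liénard system. Boundedness results for such systems are classical [16], and we include a short proof.

**Lemma 4.** Under Assumption 4, the ESO (3) satisfies Assumption 3 for every $w>0$, and $c=0$.

*Proof:* By rescaling time, $\kappa$ and $\hat\kappa$, we may take $w=1$. The linearization has characteristic polynomial $s^2+h_1'(0)s+h_2'(0)$, which is Hurwitz. Its transfer function from $\kappa$ to $r$ has numerator $s(s+h_1'(0))$, so $c=0$.

The function $V=\int_0^eh_2+\hat\kappa^2/2$ is positive definite and proper, and $\dot V=h_2(e)(\kappa-h_1(e))$. For $\kappa=0$, LaSalle's principle gives global asymptotic stability.

For $|\kappa|\le a$, the proper function $W=V+\arctan(e)\tanh(\hat\kappa)$ satisfies
$$\dot W\le-|h_2(e)|\big(|h_1(e)|-a-2\big)-\frac{\hat\kappa\tanh\hat\kappa}{1+e^2}+\frac{a+|h_1(e)|}{1+e^2}.$$
The last term is bounded. The first tends to $-\infty$ as $|e|\to\infty$. The second is nonpositive, and tends to $-\infty$ as $|\hat\kappa|\to\infty$ with $e$ bounded. So $\dot W<0$ outside a compact set that does not depend on the input. ∎

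Put
$$\eta=h_1-\frac{h_1'(0)}{h_2'(0)}\,h_2,$$
and let $J$ be the largest interval containing $0$ on which $\eta$ vanishes. It may be the single point $0$.

**Theorem 3.** Under Assumption 4, the threshold of (3) is
$$\theta=\inf\{\|p\|_\infty:\ \text{the pulse }p\text{ drives }e\text{ out of }J\}. \tag{16}$$
In particular:

1) $\theta=\infty$ if and only if $h_1$ is a constant multiple of $h_2$.

2) $\theta=0$ if $h_1$ and $h_2$ are not proportional on any neighbourhood of $0$.

3) If $J=[-\delta,\delta]$ and $h_1,h_2$ are linear on $J$, then $\theta=w\delta/\|k\|_{L^1}$, where $k$ is the impulse response of $s/(s^2+h_1'(0)s+h_2'(0))$.

*Proof:* After a pulse, $(e,\hat\kappa)$ tends to zero exponentially. Hence $\int_0^\infty h_2(e)\,dt=0$. Since $r=\dot e+wh_1(e)$,
$$Q(p)=w\int_0^\infty h_1(e)\,dt=w\int_0^\infty\eta(e)\,dt. \tag{17}$$
So $Q(p)=0$ whenever $e$ stays in $J$, which proves "$\ge$" in (16).

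For the reverse inequality, let $\|p\|_\infty<\theta$. We show that $e$ stays in $J$. We vary $e$ and recover the input from it, using the fact that $e$ is a flat output [17].

Delay $p$ so that $e=0$ on $[0,1]$. Fix $t_1>1$ such that $h_1,h_2$ are $C^1$ near $e(t_1)$. Take smooth nonnegative functions $\varphi_0,\varphi_1$ of integral one, supported in $(0,1)$ and in a small neighbourhood of $t_1$, respectively. Put
$$\tilde e=e+\epsilon_0\varphi_0+\epsilon\varphi_1 .$$
Since $h_2'(0)>0$, the implicit function theorem gives $\epsilon_0=O(\epsilon)$ such that
$$\int_0^\infty\big(h_2(\tilde e)-h_2(e)\big)\,dt=0.$$
Then $\tilde e$ is the response of (3) to
$$\tilde p(t)=\dot{\tilde e}(t)+wh_1(\tilde e(t))+w^2\int_0^th_2(\tilde e)\,d\tau. \tag{18}$$
This input equals $p$ after the support of $\varphi_1$, and $\|\tilde p-p\|_\infty=O(\epsilon)$. For small $\epsilon$ it is therefore a pulse of amplitude below $\theta$. By (17) and $\eta'(0)=0$,
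$$0=Q(\tilde p)-Q(p)=w\epsilon\int\eta'(e)\varphi_1\,dt+o(\epsilon).$$
The integral thus vanishes. Shrinking the support of $\varphi_1$ gives $\eta'(e(t_1))=0$.

The range of $e$ is an interval containing $0$, and $\eta'$ vanishes at all but finitely many of its points. So $\eta=0$ on that range, which proves (16).

Any value $e_1$ is reached by a pulse of amplitude $O(|e_1|)$: use (18) with $\tilde e=e_1t$ on $[0,1]$, and set the input to zero afterwards. This gives 1) and 2).

In case 3), uniqueness of solutions shows that the nonlinear response stays in $J$ if and only if the linearized response does. Over pulses of amplitude at most $a$, the supremum of the linearized response $|e|$ is $a\|k\|_{L^1}/w$. This gives 3). ∎

**Remark 4.** Theorems 1–3 do not contradict the bounds in [1], which fix the graph and the attack and let $w\to\infty$. In case 3), a designer who knows $D$ can stay below the threshold by raising $w$. In case 2) this is impossible. For example, $h_1(e)=e+\tanh e$ and $h_2(e)=e$ give $E=\Theta(N^2)$ on lines for every fixed $w>0$ and $D>0$.

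### B. A Resilient Algorithm with Infinite Threshold

By (17), the offset comes from the term $wh_1(e)$, which the agent knows. We include it in the compensation:
$$\text{compensation}=\hat\kappa+wh_1(e). \tag{19}$$
Feeding back such a term is familiar from integral sliding mode control [18]. The observer is still given the applied $u_o$, so the state equations in (3) are unchanged. The residual becomes $r=\dot e$.

**Theorem 4.** Suppose that Assumptions 1, 2 and 4 hold, the observers start at rest, and (19) is used.

1) For every $w>0$ the threshold is infinite. Hence, for every $D$, the error $E$ is bounded independently of the graph, and $Z$ and $B$ are bounded.

2) There are $w^*$ and $C$, independent of $w$ and of the graph, such that $E\le C/w$ for $w\ge w^*$.

3) Suppose also that the attack signals are $D'$-Lipschitz in time and each $g_i$ is $l_g$-Lipschitz. Then $\|X-X^*\|_{\rm rms}\le C/w^2$ for $w\ge w^*$, where $C$ now also depends on $D'$ and $l_g$.

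*Proof:* Assumption 3 holds by Lemma 4. Since $r=\dot e$, we have $c=0$ and $Q\equiv0$. Theorems 1 and 2 give 1).

In the rest of the proof, constants are independent of $w$. Let $e_k$ collect the observer errors in channel $k$. Lemma 1, with $b_k=0$ and $\psi_k=e_k$, gives
$$\|\tilde X\|_{\rm rms}\le C\sum_{k=1}^3\|e_k\|_{\rm rms}. \tag{20}$$
Let a prime denote differentiation with respect to $wt$, and put $y=\hat\kappa/w$. Then
$$e'=-h_1(e)-y+\kappa/w,\qquad y'=h_2(e).$$
This system starts at zero, has a Hurwitz linearization, and has input of size at most $C/w$. A quadratic Lyapunov function for the linearization gives $|e|+|y|\le C/w$ for all time, once $w$ is large. With (20), this proves 2). It also gives $|r|=w|e'|\le C$.

For 3), we first bound $\dot X$. The state of (6) solves the reference system with first input $r_1+\tilde X-\phi(\tilde X)$, and its initial state contributes only a decaying term. By (8) and (9), the gains to $\tilde\Lambda$ from this input, from $e_2$ and from $e_3$ are at most $4$, $6$ and $3$. Hence $\|\tilde\Lambda\|_{\rm rms}\le C$, and (6) gives $\|\dot X\|_{\rm rms}\le C$. By (1), $\|\dot\kappa_k\|_{\rm rms}\le C$ for $k=1,2,3$.

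Now put $\zeta=(\kappa-\hat\kappa)/w$. Then
$$e'=\zeta-h_1(e),\qquad \zeta'=-h_2(e)+\dot\kappa/w^2,$$
and $|e|+|\zeta|\le C/w$. For $w^*$ large enough, a quadratic Lyapunov function $V$ of this linearization satisfies
$$V'\le-e^2-\zeta^2+C\dot\kappa^2/w^4 .$$
Integrating and summing over the agents gives $\|e_k\|_{\rm rms}\le C\|\dot\kappa_k\|_{\rm rms}/w^2$. Now (20) proves 3). ∎

## V. An Example

The example in [1] has four generators on a line, quadratic costs, $g_i=\sin$, $w=50$ and $h_2=\mathrm{fal}(\cdot,1/8,1/2)$. We use the continuous form of fal given above, the gains $w,w^2$ of [1, Lemma 4], and $h_1(e)=e$. The numbers below come from closed formulas, not from simulation.

Here $J=[-1/2,1/2]$ and $h_2'(0)=\mu=2^{7/8}$. Put $\omega=\sqrt{\mu-1/4}$. The function $k$ in Theorem 3 is the derivative of $e^{-t/2}\sin(\omega t)/\omega$. Its $L^1$ norm is twice the sum of the absolute extreme values of that function:
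$$\|k\|_{L^1}=\frac{2\exp\big(-\arctan(2\omega)/(2\omega)\big)}{\sqrt\mu\,\big(1-e^{-\pi/(2\omega)}\big)}\approx1.290 .$$
Therefore $\theta\approx19.38$. Theorems 1 and 2 give the following worst-case behaviour. The columns for $B$ and $Z$ already apply to four generators.

| Attack amplitude | Mismatch $B(T)$ | State $Z$ | Error on a line of $N$ agents |
|---|---|---|---|
| $D\le\theta/8\approx2.42$ | bounded | bounded | $O(1)$ |
| $\theta/8<D\le\theta/4\approx4.85$ | grows linearly | bounded | $O(1)$ |
| $D>\theta/4$ | grows linearly | grows linearly | $\Theta(N^2)$ |

The sensor attacks simulated in [1] have amplitude at most $1.5$, below both transitions. The optimal marginal cost in that example is about $73.6$, so a falsification of $7\%$ of the price reaches the last row. With no observer, with a linear ESO, or with the compensation (19), the behaviour in the first row holds for every $D$.

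## VI. Conclusions

Under the stated assumptions, one threshold of the local observer decides whether the allocation error is bounded independently of the graph or follows the Laplacian pseudoinverse. For ESOs satisfying Assumption 4, the threshold is infinite exactly when the correction functions are proportional. Adding the correction term to the compensation makes it infinite for all of them. The analysis does not cover discontinuous sign-type observers, directed graphs, or observers that receive only corrupted neighbour data.

## References

[1] X. Cai, X. Nan, and B. Gao, "Resilient distributed resource allocation algorithm under false data injection attacks," arXiv:2212.02825, 2022.

[2] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, vol. 74, 2016.

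[3] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "Resilient primal-dual optimization algorithms for distributed resource allocation," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[4] T. Ding, S. Zhu, C. Chen, and X. Guan, "Disturbance-resilient distributed resource allocation over stochastic networks using uncoordinated stepsizes," arXiv:2104.10396, 2021.

[5] J. Han, "From PID to active disturbance rejection control," *IEEE Trans. Ind. Electron.*, vol. 56, 2009.

[6] B.-Z. Guo and Z.-L. Zhao, "On the convergence of an extended state observer for nonlinear systems with uncertainty," *Syst. Control Lett.*, vol. 60, 2011.

[7] Z.-L. Zhao and B.-Z. Guo, "A nonlinear extended state observer based on fractional power functions," *Automatica*, vol. 81, 2017.

[8] F. Esfandiari and H. K. Khalil, "Output feedback stabilization of fully linearizable systems," *Int. J. Control*, vol. 56, 1992.

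[9] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems," arXiv:1803.02182, 2018.

[10] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[11] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[12] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[13] S. Xie and G. Russo, "On the design of scalable networks rejecting first order disturbances," arXiv:2202.07638, 2022.

[14] J. W. Simpson-Porco, "Input/output analysis of primal-dual gradient algorithms," in *Proc. Allerton Conf.*, 2016.

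[15] A. N. Livšic, "Homology properties of Y-systems," *Math. Notes*, vol. 10, 1971.

[16] G. E. H. Reuter, "A boundedness theorem for non-linear differential equations of the second order," *Proc. Cambridge Philos. Soc.*, vol. 47, 1951.

[17] M. Fliess, J. Lévine, P. Martin, and P. Rouchon, "Flatness and defect of non-linear systems: Introductory theory and examples," *Int. J. Control*, vol. 61, 1995.

[18] V. Utkin and J. Shi, "Integral sliding mode in systems operating under uncertainty conditions," in *Proc. IEEE Conf. Decision and Control*, 1996.
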